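# On Learnability by First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex learning is understood in essentially every normed geometry. Learning and optimization with a gradient oracle are not: the known general lower bounds use the fat shattering dimension, while the upper bounds use its sequential analogue, which can be infinitely larger. We show that a domain is learnable by first-order methods if and only if it is online learnable, even for randomized methods with exact gradients. On the unit ball of any infinite dimensional Banach space, no first-order method improves on the exponent of mirror descent. On other domains, randomization can reduce the number of queries to its cube root, and at constant accuracy this is essentially the largest possible saving.

## 1 Introduction

Most algorithms for convex learning access their losses only through values and gradients. The oracle model of Nemirovski and Yudin (1983) asks how many such evaluations are needed. For Lipschitz losses on high dimensional $\ell_p$ balls the answer is classical, and mirror descent attains it. For a general norm, it has been open whether mirror descent has the optimal rate, and even when a dimension-free rate exists.

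The online versions of these questions have been answered. Regret is governed by the sequential fat shattering dimension, and mirror descent with a suitable regularizer is nearly optimal. Every online algorithm yields a first-order method, but there are good reasons to doubt the converse. An optimizer faces one fixed function. It pays nothing for querying bad points, and a well chosen query might expose a gradient that an online adversary would have held back until the last round.

Our goal is to prove the converse. After reviewing online learning in Section 3, we show in Section 4 that first-order learnability is equivalent to online learnability (Theorem 6). In particular, oracle complexity is not controlled by the ordinary fat shattering dimension. Section 5 treats domains that are the unit ball of the Lipschitz norm, where the two problems also have the same rate exponent (Theorem 7). Section 6 gives domains on which deterministic methods need order $D$ queries and randomized methods need only order $D^{1/3}$ (Theorem 9). These domains show that our randomized lower bound has the right exponent.

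### 1.1 Related Work

Sridharan and Tewari (2010) and Srebro, Sridharan and Tewari (2011) tied online convex learning to martingale type and established the universality of online mirror descent, building on Pisier (1975). The sequential complexities that we use are due to Rakhlin, Sridharan and Tewari (2015a,b).

Srebro and Sridharan (2012) bounded oracle complexity from below by the fat shattering dimension of the associated linear class. Sridharan (2012) deduced that mirror descent is nearly optimal for optimization in a large family of spaces where iid and martingale complexities agree, and left the general case open. The closest recent work is by Bullins, Guzmán, Martínez-Rubio and Molina (2026). They bound oracle complexity from above using the sequential fat shattering dimension, and settle the nonsmooth version of a question of Guzmán (2015) about $\ell_p/\ell_q$ geometries. We supply lower bounds in terms of the sequential dimension.

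Our hard losses are maxima of affine functions with decreasing offsets. This construction goes back to Nemirovski (1994), who used blocks of random signs on disjoint coordinates to prove a cube root bound for parallel methods. Diakonikolas and Guzmán (2020) extended it to other norms with independent random directions. Our directions are dependent: they are consecutive blocks of one martingale along a shattered tree.

The algorithm in Section 6 combines randomized smoothing with acceleration, following Duchi, Bartlett and Wainwright (2012) and Lan (2012). Such combinations are known to reduce parallel depth (Bubeck et al., 2019). Here they reduce the total number of queries. In the standard $\ell_p$ settings, randomization gives no such gain (Braun, Guzmán and Pokutta, 2017).

## 2 Preliminaries

Let $E\neq\{0\}$ be a real Banach space with unit ball $B$ and dual unit ball $B^*$. A *domain* is a nonempty, closed, convex, symmetric set $W\subseteq B$. A *loss* is a convex $1$-Lipschitz function $f:E\to\mathbb R$. The case $W=B$ is called the *dual setting*. Logarithms are natural unless a base is shown. Under an expectation, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

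A query at $w\in E$ returns $f(w)$ and a subgradient of $f$ at $w$. As usual, the oracle is *local*: losses that agree in a neighborhood of $w$ receive the same answer there. Our lower bounds use only locality, so they also cover oracles that return the whole subdifferential or higher derivatives. Queries may lie anywhere in $E$, but the output must lie in $W$.

A *tree* $\mathbf x$ of depth $n$ is a sequence of maps $\mathbf x_t$ on $\{\pm1\}^{t-1}$, $t\le n$. We abbreviate $\mathbf x_t(\sigma_{1:t-1})$ to $\mathbf x_t$. A $B^*$-valued tree is *$\gamma$-shattered* by $W$ if there is a real valued tree $\mathbf s$ such that
$$
\forall\sigma\in\{\pm1\}^n\ \ \exists w_\sigma\in W\ \ \forall t\le n:\qquad \sigma_t\big(\langle \mathbf x_t,w_\sigma\rangle-\mathbf s_t\big)\ge\gamma .
$$
For $\gamma>0$ and $n\ge1$, this forces $|\mathbf s_t|\le1$ and $\gamma\le 1$. The largest depth of such a tree is the sequential fat shattering dimension $\mathrm{sfat}_\gamma(W)$. Restricting $\mathbf x_t$ and $\mathbf s_t$ to be constant maps gives the ordinary fat shattering dimension $\mathrm{fat}_\gamma(W)$.

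## 3 Learnability in the Online Setting

In round $t$ an online learner chooses $w_t\in W$ and then sees $x_t\in B^*$. The minimax average regret is
$$
V^{\rm online}_n(W)=\inf_{\text{learner}}\ \sup_{x_{1:n}}\ \frac1n\Big(\sum_{t=1}^n\langle x_t,w_t\rangle-\inf_{w\in W}\sum_{t=1}^n\langle x_t,w\rangle\Big).
$$

**Definition 1.** $W$ is *online learnable* if $V_n^{\rm online}(W)\to0$.

The sequential Rademacher complexity is the following supremum over $B^*$-valued trees:
$$
\mathfrak R_n(W)=\sup_{\mathbf x}\ \mathbb E\sup_{w\in W}\frac1n\sum_{t=1}^n\sigma_t\langle\mathbf x_t,w\rangle .
$$
We need two known results.

**Theorem 1** (Rakhlin, Sridharan and Tewari, 2015a,b). *For every $\alpha\in(0,1]$,*
$$
\mathfrak R_n(W)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\mathrm{sfat}_{\delta/2}(W)\,\log(2en/\delta)}\;d\delta. \tag{1}
$$
*If $W$ is weakly compact, then $V_n^{\rm online}(W)\le2\mathfrak R_n(W)$.*

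Weak compactness is automatic when $E$ is reflexive, and in particular in finite dimension. Appendix A checks that the regret bound needs no other regularity assumption.

**Theorem 2** (Pisier, 1975; Srebro, Sridharan and Tewari, 2011). *We have $\mathfrak R_n(B)\to0$ if and only if $E$ is superreflexive, that is, has an equivalent uniformly convex norm. Suppose that $\mathfrak R_n(B)\le Cn^{-a}$ for all $n$, and let $0<a'<a\le1/2$. Then online mirror descent on $B$, with a suitable regularizer, has average regret at most $C'n^{-a'}$, where $C'$ depends only on $C,a,a'$.*

## 4 Learnability by First-Order Methods

Let $P$ be a distribution over losses, with risk $F_P(w)=\mathbb E_{f\sim P}f(w)$. We take $P$ to be finitely supported to avoid questions of measurability. A first-order learner has access to an iid sequence of losses from $P$. It makes $n$ queries, each to a loss of its choice, and outputs $\widehat w\in W$. It may randomize. Its minimax excess risk is
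$$
V^{\rm iid}_n(W)=\inf_{\text{learner}}\ \sup_P\ \Big(\mathbb E F_P(\widehat w)-\inf_{W}F_P\Big).
$$
Restricting $P$ to point masses gives ordinary convex optimization with exact gradients. We denote the resulting value by $V_n^{\rm rand}(W)$, or by $V_n^{\rm det}(W)$ if the method must be deterministic.

**Definition 2.** $W$ is *first-order learnable* if $V_n^{\rm iid}(W)\to0$.

One direction of the comparison with online learning is standard.

**Lemma 3.** *Both $V_n^{\rm det}(W)$ and $V_n^{\rm iid}(W)$ lie between $V_n^{\rm rand}(W)$ and $V_n^{\rm online}(W)$.*

*Proof.* The lower bounds hold by definition. For the upper bounds, give an online learner a subgradient $x_t$ of a fresh loss at $w_t$, and output the average of the $w_t$. For each $w\in W$, convexity gives $\mathbb EF_P(\widehat w)-F_P(w)\le\frac1n\mathbb E\sum_t\langle x_t,w_t-w\rangle$. When $P$ is a point mass this procedure is deterministic. ∎

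The next theorem provides the other direction. Its second conclusion will give sharp exponents in Section 5.

**Theorem 4.** *Let $k=n+1$ and $\gamma>0$. Suppose that an integer $b$ satisfies*
$$
\gamma^2b\ge3600\,k^2\log(4k)\qquad\text{and}\qquad \mathrm{sfat}_\gamma(W)\ge kb .
$$
*Then*
$$
V_n^{\rm rand}(W)\ge\frac\gamma8\qquad\text{and}\qquad V_n^{\rm rand}(W)\ge\frac{\gamma}{24\,\lceil\log_2(4k)\rceil\,\mathfrak R_b(B)} .
$$
*In particular, $V_n^{\rm rand}(W)\ge\gamma/8$ whenever $\mathrm{sfat}_\gamma(W)\ge3601\,\gamma^{-2}k^3\log(4k)$.*

The proof follows a random path in a shattered tree and cuts it into $k$ blocks. The signed sum over a block is an affine function. It has size at least $\gamma b$ at the point $w_\sigma$ that fits the path, but size only about $\sqrt b$ at any bounded point chosen before the block is revealed. Small offsets therefore keep every later block out of the oracle's answer.

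Against deterministic methods a shallower tree suffices.

**Theorem 5.** *Let $k=n+1$ and $\gamma\in(0,1]$. If $\mathrm{sfat}_\gamma(W)\ge k\lceil k\log_2(32/\gamma^2)\rceil$, then $V_n^{\rm det}(W)\ge\gamma/16$.*

Both theorems are proved in Appendix B, and neither requires compactness. We can now state the equivalence.

**Theorem 6.** *For a weakly compact domain $W$, the following are equivalent:*

1. *$W$ is first-order learnable.*
2. *$V_n^{\rm det}(W)\to0$.*
3. *$V_n^{\rm rand}(W)\to0$.*
4. *$\mathrm{sfat}_\gamma(W)<\infty$ for every $\gamma>0$.*
5. *$W$ is online learnable.*

*For $W=B$, with no compactness assumption, each condition holds if and only if $E$ is superreflexive.*

*Proof.* By Lemma 3, condition 5 implies conditions 1 and 2, and each of these implies condition 3. Theorem 4 shows that condition 3 implies condition 4. Under condition 4, letting $n\to\infty$ and then $\alpha\to0$ in (1) gives $\mathfrak R_n(W)\to0$. Theorem 1 then gives condition 5.

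Only the last step used compactness. For $W=B$, Theorem 2 says that $\mathfrak R_n(B)\to0$ is equivalent to superreflexivity, which makes $B$ weakly compact. ∎

### 4.1 Examples

We use the following consequence of the entropy bound of Dudley (1978). Let $E=\ell_\infty^N$, and let $W$ be the symmetric convex hull of the indicators of a set family of VC dimension at most one. Then, for a universal constant $C_0$ and all $x_1,\dots,x_m\in B^*$,
$$
\mathbb E\sup_{w\in W}\sum_{i=1}^m\sigma_i\langle x_i,w\rangle\le C_0\sqrt m. \tag{2}
$$
Indeed, the left side is convex in each $x_i$, so it is largest at signed coordinate vectors, where (2) is the usual VC bound. On a $\gamma$-shattered sequence the left side is at least $\gamma m$. Hence $\mathrm{fat}_\gamma(W)\le C_0^2/\gamma^2$.

**Bounded Variation.** Take the family of initial segments of $\{1,\dots,N\}$. The fat shattering dimension is bounded at each scale, uniformly in $N$. Binary search gives $\mathrm{sfat}_{1/2}(W)\ge\lfloor\log_2N\rfloor$. By Theorem 4, the number of queries needed for accuracy $1/20$ tends to infinity with $N$. So the lower bound of Srebro and Sridharan (2012) has no converse.

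**A Nonreflexive Space.** James (1978) constructed a nonreflexive space $J$ of Rademacher type 2.Let $E=J^*$ and $W=B$. The dual $J^{**}$ also has type 2, so linear losses are learnable from iid data at the Euclidean rate $n^{-1/2}$. By Theorem 6, the worst case error of every first-order method on convex losses stays bounded away from zero.

## 5 The Dual Setting

The last statement of Theorem 4 loses a cube root. When $W=B$, this loss can be recovered. The sum over a block then has dual norm about $b\,\mathfrak R_b(B)$ at most, so a good online rate at the shorter horizon $b$ allows us to scale up the hard loss. This leads to an induction on the horizon.

**Theorem 7.** *Let $0<a'<a\le1/2$, and suppose that $V_n^{\rm rand}(B)\le Cn^{-a}$ for all $n\ge1$. Then online mirror descent on $B$, with a suitable regularizer, has average regret at most $C'n^{-a'}$. The constant $C'$ depends only on $C,a,a'$, and not on the space.*

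*Proof.* Fix $\theta\in(a',a)$. We will find $K\ge1$, depending only on $C,a,\theta$, such that the following holds for every $N\ge1$:
$$
\mathrm{sfat}_\gamma(B)\ge N\quad\Longrightarrow\quad\gamma\le KN^{-\theta}. \tag{3}
$$

We first show that if (3) holds for all $N\le b$, where $b\ge2$, then
$$
\mathfrak R_b(B)\le C_\theta\,K\,b^{-\theta}\sqrt{\log b}, \tag{4}
$$
with $C_\theta$ depending only on $\theta$. Put $\alpha=2Kb^{-\theta}$. We may assume $\alpha<1$, since $\mathfrak R_b(B)\le1$. For $\delta>\alpha$, applying (3) at $N=b$ shows that $\mathrm{sfat}_{\delta/2}(B)<b$. Applying it again at $N=\mathrm{sfat}_{\delta/2}(B)$, when this is positive, gives
$$
\mathrm{sfat}_{\delta/2}(B)\le(2K/\delta)^{1/\theta}=b\,(\alpha/\delta)^{1/\theta}.
$$
Since $\theta<1/2$ and $\alpha\ge 2/b$, inequality (1) yields
$$
\mathfrak R_b(B)\le4\alpha+12\sqrt{\log(eb^2)}\int_\alpha^\infty(\alpha/\delta)^{1/(2\theta)}d\delta
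=\alpha\Big(4+\frac{24\theta}{1-2\theta}\sqrt{\log(eb^2)}\Big).
$$
This proves (4).

We now prove (3) by induction. Let $N_0$ be large in terms of $C,a,\theta$, and set $K=N_0^\theta$. For $N\le N_0$, (3) holds because $\gamma\le1$. Let $N>N_0$, assume (3) for all smaller values, and suppose that $\mathrm{sfat}_\gamma(B)\ge N$ for some $\gamma>KN^{-\theta}$. Set
$$
\kappa=\frac{1-2\theta}{4},\qquad k=\lfloor N^\kappa\rfloor,\qquad b=\lfloor N/k\rfloor .
$$
For large $N_0$ we have $k\ge2$, $\ 2\le b<N$, $\ b\ge N/(2k)$, and
$$
\frac{\gamma^2b}{k^2}\ge\frac12N^{1-2\theta-3\kappa}=\frac12N^\kappa\ge3600\log(4k).
$$
The second conclusion of Theorem 4 therefore applies with $n=k-1$. Together with (4), it gives
$$
\begin{aligned}
\gamma&\le24\lceil\log_2(4k)\rceil\,\mathfrak R_b(B)\,V_{k-1}^{\rm rand}(B)\\
&\le KN^{-\theta}\cdot\Big[24\,CC_\theta\,\lceil\log_2(4k)\rceil\sqrt{\log N}\;\frac{(2k)^\theta}{(k-1)^a}\Big].
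\end{aligned}
$$
The bracket does not involve $K$, and it tends to zero as $N\to\infty$ because $\theta<a$. Choosing $N_0$ so that it is at most one for all $N>N_0$ gives a contradiction. This proves (3).

Thus (4) holds for every $b\ge2$. Theorem 2, applied with any exponent strictly between $a'$ and $\theta$, finishes the proof. ∎

In infinite dimension, no exponent above $1/2$ is attainable, by Dvoretzky's theorem and the Euclidean lower bound. Theorem 7 and Lemma 3 therefore show that randomized optimization, deterministic optimization, first-order learning and online learning have the same supremum of attainable exponents in every infinite dimensional Banach space. Mirror descent attains every smaller exponent. Since $C'$ does not depend on the space, Theorem 7 also applies to dimension-free rates over families of finite dimensional norms.

## 6 The Power of Randomization

Let $Q^{\rm det}(\varepsilon)$ and $Q^{\rm rand}(\varepsilon)$ be the least $n$ for which the corresponding value is at most $\varepsilon$. Our lower bound limits what randomization can achieve on any domain.

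**Theorem 8.** *Let $W$ be weakly compact, let $\varepsilon\in(0,1]$, and put $k=Q^{\rm rand}(\varepsilon/300)+1$. Then*
$$
Q^{\rm det}(\varepsilon)=O\big(\varepsilon^{-4}k^3\log^2(2k/\varepsilon)\big).
$$

*Proof.* Put $\gamma=\varepsilon/32$. Since $\varepsilon/300<\gamma/8$, Theorem 4 gives $\mathrm{sfat}_\gamma(W)=O(\varepsilon^{-2}k^3\log(4k))$. Lemma 3 and Theorem 1, with $\alpha=\varepsilon/16$, give
$$
V_N^{\rm det}(W)\le\frac\varepsilon2+24\sqrt{\frac{\mathrm{sfat}_\gamma(W)\log(32eN/\varepsilon)}{N}} .
$$
This is at most $\varepsilon$ for some $N$ of the stated order. ∎

The cubic gap does occur. Consider a rooted tree of depth $D$ in which each internal vertex has $(50D)^D$ children. Let $E$ be the space of real functions on its non-root vertices, with the supremum norm. Write $p_v$ for the indicator of the path from the root to $v$, and let $W_D$ be the convex hull of the vectors $\pm p_v$.

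These paths have VC dimension one: no path contains two incomparable vertices, and no path contains a vertex without its ancestors. Hence (2) holds for $W_D$.

**Theorem 9.** *Let $\varepsilon\in(0,1/16)$. The domain $W_D$ satisfies $\mathrm{fat}_\gamma(W_D)\le C_0^2/\gamma^2$ for all $\gamma>0$, and $\mathrm{sfat}_{1/2}(W_D)\ge D$. Moreover,*
$$
D\le Q^{\rm det}(\varepsilon)\le\lceil D/\varepsilon^2\rceil,
$$
*while*
$$
Q^{\rm rand}(\varepsilon)=\Omega\big((D/\log D)^{1/3}\big)\qquad\text{and}\qquad Q^{\rm rand}(\varepsilon)=O\big(D^{1/3}\varepsilon^{-10/3}\big).
$$

*Proof.* The bound on $\mathrm{fat}_\gamma$ follows from (2), and the lower bounds are proved in Appendix B. Points of $W_D$ have Euclidean norm at most $\sqrt D$, and subgradients satisfy $\|g\|_2\le\|g\|_1\le1$. So projected subgradient descent has error at most $\sqrt{D/n}$. It remains to prove the randomized upper bound.

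We first smooth the loss. Let $\xi$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$, and put $F(w)=\mathbb Ef(w+\eta\xi)$. Then $F$ is convex and differentiable, and $f\le F\le f+\eta$. A subgradient of $f$ at $w+\eta\xi$ is an unbiased estimate of $\nabla F(w)$.

Let $\phi$ be the square root of the density of $\xi$. Its partial derivatives are orthogonal in $L_2$, and each has norm $\pi/2$. Hence $\|\phi(\cdot-h)-\phi\|_{L_2}\le\frac\pi2\|h\|_2$, and Cauchy–Schwarz gives $\|\phi^2(\cdot-h)-\phi^2\|_{L_1}\le\pi\|h\|_2$. As subgradients lie in the $\ell_1$ ball, we get $\|\nabla F(w+h)-\nabla F(w)\|_1\le\pi\|h\|_2/\eta$. Integrating along a segment,
$$
F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\frac{\pi}{2\eta}\|h\|_2\|h\|_\infty. \tag{5}
$$

We now run an accelerated method. Start from $u_0=z_0=0$, put $a_t=2/(t+1)$, and for $t=1,\dots,T$ let
$$
\begin{aligned}
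w_t&=(1-a_t)u_{t-1}+a_tz_{t-1},\\
z_t&=\operatorname*{argmin}_{z\in W_D}\ \Big\{t\langle G_t,z\rangle+\frac\lambda2\|z-z_{t-1}\|_2^2\Big\},\\
u_t&=(1-a_t)u_{t-1}+a_tz_t .
\end{aligned}
$$
Here $G_t$ is the average of $m$ independent estimates of $\nabla F(w_t)$. By symmetrization and (2), the error $e_t=\sup_{w\in W_D}\langle G_t-\nabla F(w_t),w\rangle$ satisfies $\mathbb Ee_t\le2C_0/\sqrt m$.

Let $w^\star$ minimize $f$ on $W_D$, and write $S_t=t(t+1)/2$ and $d_t=z_t-z_{t-1}$. Note that $u_t-w_t=a_td_t$ and $\|d_t\|_\infty\le2$. Also $S_ta_t=t$, $\ S_t(1-a_t)=S_{t-1}$ and $S_ta_t^2\le2$. By (5) and convexity,
$$
\begin{aligned}
S_tF(u_t)&\le S_{t-1}F(u_{t-1})+t\big[F(w_t)+\langle\nabla F(w_t),z_t-w_t\rangle\big]+\frac{2\pi}\eta\|d_t\|_2\\
&\le S_{t-1}F(u_{t-1})+tF(w^\star)+t\langle G_t,z_t-w^\star\rangle+2te_t+\frac{2\pi}\eta\|d_t\|_2 .
\end{aligned}
$$
The optimality of $z_t$ gives
$$
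t\langle G_t,z_t-w^\star\rangle\le\frac\lambda2\Big(\|w^\star-z_{t-1}\|_2^2-\|w^\star-z_t\|_2^2-\|d_t\|_2^2\Big).
$$
We also have $\frac{2\pi}\eta\|d_t\|_2-\frac\lambda2\|d_t\|_2^2\le\frac{2\pi^2}{\lambda\eta^2}$. Summing over $t$,
$$
S_T\big(F(u_T)-F(w^\star)\big)\le\frac{\lambda D}2+\frac{2\pi^2T}{\lambda\eta^2}+2\sum_{t=1}^Tte_t .
$$
With $\lambda=\frac{2\pi}\eta\sqrt{T/D}$, this yields
$$
\mathbb Ef(u_T)-f(w^\star)\le\eta+\frac{4\pi\sqrt D}{\eta T^{3/2}}+\frac{4C_0}{\sqrt m}.
$$
Take $\eta=\varepsilon/3$, $\ T=\lceil(36\pi\sqrt D/\varepsilon^2)^{2/3}\rceil$ and $m=\lceil(12C_0/\varepsilon)^2\rceil$. Each term is then at most $\varepsilon/3$, and the number of queries is $Tm=O(D^{1/3}\varepsilon^{-10/3})$. ∎

This algorithm queries points slightly outside $W_D$, but the separation does not depend on that freedom. On the domain $(1-\eta)W_D+\eta B$, running the algorithm over $(1-\eta)W_D$ uses only feasible queries and adds at most $\eta$ to the error. The error in the deterministic lower bound shrinks only by the factor $1-\eta$.

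## 7 Conclusion

We have shown that first-order learnability and online learnability coincide for convex Lipschitz losses. In the dual setting they also have the same exponent, so the universality of mirror descent extends to optimization and to gradient based learning. Outside the dual setting, the query complexities remain polynomially related, and randomization can give a cubic saving.

Several questions remain. First, Theorem 7 determines exponents, and it would be useful to know whether its loss can be reduced to logarithmic factors. Second, Theorem 9 shows that the cube in Theorem 4 is necessary, but we do not know whether the square in Theorem 5 is. Third, the domain $W_D$ has dimension exponential in $D$, and we do not know the smallest dimension in which a polynomial separation occurs. Finally, it is natural to ask whether martingale complexities also determine the optimal rates for smooth losses.

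## References

G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

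R. C. James. Nonreflexive spaces of type 2. *Israel Journal of Mathematics*, 30, 1978.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015a.

A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015b.

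N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Manuscript, 2012.

N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago, 2012.

K. Sridharan and A. Tewari. Convex games in Banach spaces. *COLT*, 2010.

## Appendix A: The Regret Bound for Weakly Compact Domains

We use the sequential Rademacher relaxation of Rakhlin, Shamir and Sridharan (2012). For $S\in E^*$, let $h(S)=\sup_{w\in W}\langle S,w\rangle$ and
$$
\Phi_r(S)=\sup_{\mathbf x}\ \mathbb E\,h\Big(S+2\sum_{i=1}^r\sigma_i\mathbf x_i\Big).
$$
This function is convex and satisfies $\Phi_r(S+x)-\Phi_r(S)\le h(x)$. Its subgradients therefore exist and lie in the weak-star closure of $W$ in $E^{**}$, which equals $W$ by weak compactness. If $w$ is a subgradient at $S$ and $x\in B^*$, then
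$$
\begin{aligned}
2\Phi_{r+1}(S)&\ge\Phi_r(S+2x)+\Phi_r(S-2x)\\
&\ge2\langle x,w\rangle+\Phi_r(S)+\Phi_r(S-2x)\ \ge\ 2\langle x,w\rangle+2\Phi_r(S-x).
\end{aligned}
$$
In round $t$, play a subgradient of $\Phi_{n-t}$ at $-\sum_{i<t}x_i$. The inequality telescopes, and the total regret is at most $\Phi_n(0)=2n\mathfrak R_n(W)$.

## Appendix B: Proofs of Lower Bounds

All our lower bounds use one construction. Fix $k\ge1$ and $\mu,L>0$, and put $\tau=\mu/(6k)$. Given affine functions $A_1,\dots,A_k$ on $E$, define
$$
f_j(w)=\max\Big\{\|w\|-2,\ \max_{i\le j}\frac{A_i(w)-2i\tau}{2L}\Big\}.
$$
For a deterministic method making $k-1$ queries, the *simulated run* answers the $j$th query $w_j$ using $f_j$. We denote its output by $w_k\in W$. If some $f_j$ is not a loss, we set all later points to zero. In either case, $w_j$ depends only on $A_1,\dots,A_{j-1}$.

**Lemma 10.** *Suppose that:*

1. *each $A_i$ is $L$-Lipschitz and $|A_i(0)|<\tau$;*
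2. *$|A_i(w_j)|<\tau$ whenever $j\le i$ and $\|w_j\|\le4$;*
3. *some $w^\star\in W$ has $A_i(w^\star)\le-\mu$ for all $i$.*

*Then $f_k$ is a loss on which the method has error at least $\mu/(4L)$.*

*Proof.* Every $f_j$ is convex and $1$-Lipschitz. We claim that $f_k=f_j$ near $w_j$. Each affine term in the maximum is at most $\|w\|/2$, so both functions equal $\|w\|-2$ on the open set $\{\|w\|>4\}$. If $\|w_j\|\le4$ and $i>j$, then
$$
A_i(w_j)-2i\tau<-(2j+1)\tau<A_j(w_j)-2j\tau .
$$
These inequalities persist near $w_j$, which proves the claim. By locality and induction on $j$, the simulated run is the actual run on $f_k$.

Conditions 1 and 3 give $\mu\le\tau+L$, and so $\mu\le2L$. Hence $f_k(w^\star)\le\max\{-1,-\mu/(2L)\}=-\mu/(2L)$. On the other hand, $f_k(w_k)\ge-(2k+1)\tau/(2L)\ge-\mu/(4L)$. ∎

We also need a tail bound for the norm of a block. It follows from a standard stopping argument.

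**Lemma 11.** *For every $B^*$-valued tree of depth $b$ and every integer $r\ge1$,*
$$
\mathbb P\Big(\Big\|\sum_{t=1}^b\sigma_t\mathbf x_t\Big\|>3rb\,\mathfrak R_b(B)\Big)\le2^{-r}.
$$

*Proof.* Put $R=b\,\mathfrak R_b(B)$, and let $M_t$ be the partial sums. Padding with zeros shows that $R\ge1$, and that the sum along any tree of depth at most $b$ has expected norm at most $R$. Set $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $\|M_t-M_{t_i}\|\ge2R$. By Doob's inequality, given the signs up to $t_i$, the time $t_{i+1}$ exists with probability at most $1/2$. So $t_r$ exists with probability at most $2^{-r}$. If it does not exist, then $\|M_b\|\le r(2R+1)\le3rR$. ∎

**Proof of Theorem 4.** Take a $\gamma$-shattered tree $\mathbf x$ of depth $kb$ with witness $\mathbf s$, and draw $\sigma$ uniformly. Define
$$
A_i(w)=\sum_{t=(i-1)b+1}^{ib}\sigma_t\big(\mathbf s_t-\langle\mathbf x_t,w\rangle\big),\qquad \mu=\gamma b,\qquad w^\star=w_\sigma .
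$$
Condition 3 of Lemma 10 always holds. Let $L$ be either $b$ or $3\lceil\log_2(4k)\rceil\,b\,\mathfrak R_b(B)$. With the first choice, every $A_i$ is $L$-Lipschitz. With the second, this holds for all $i$ with probability at least $3/4$, by Lemma 11 applied to each block conditionally on the earlier ones.

Our random loss is $f_k$ when every $A_i$ is $L$-Lipschitz, and zero otherwise. Its distribution does not depend on the method. By conditioning on the method's internal randomness, it suffices to bound the expected error of a deterministic method.

Consider the simulated run, and let $j\le i$. Conditionally on the first $i-1$ blocks of signs, $w_j$ is fixed. If $\|w_j\|\le4$, then $A_i(w_j)$ is a sum of $b$ martingale differences, each bounded by $5$. By the Azuma–Hoeffding inequality, the conditional probability that $|A_i(w_j)|\ge\tau$ is at most
$$
2\exp\Big(-\frac{\tau^2}{50b}\Big)=2\exp\Big(-\frac{\gamma^2b}{1800k^2}\Big)\le\frac1{8k^2}.
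$$
The same bound applies to $A_i(0)$. There are at most $k(k+1)/2+k\le2k^2$ such events, so their union has probability at most $1/4$.

All conditions of Lemma 10 therefore hold with probability at least $1/2$. The error is never negative, so its expectation is at least $\gamma b/(8L)$. The two choices of $L$ give the two conclusions. For the last statement, take $b=\lceil3600\gamma^{-2}k^2\log(4k)\rceil$. ∎

**Proof of Theorem 5.** Put $b=\lceil k\log_2(32/\gamma^2)\rceil$, and take a $\gamma$-shattered tree of depth $kb$. We identify its leaves with sign sequences $\sigma$. We construct the $A_j$ during the simulated run, with $L=1$ and $\mu=\gamma/4$. After stage $j$ we hold a node at depth $jb$ and a set $\Omega_j$ consisting of at least a fraction $(\gamma/8)^j$ of the leaves below it. Initially we hold the root and all the leaves.

At stage $j$, let $H$ be the span of $w_1,\dots,w_j$, and put $\rho=(\gamma/8)^{j-1}$. Call a node $b$ levels below the current one *heavy* if at least a fraction $\rho/2$ of its leaves lie in $\Omega_{j-1}$. The number of heavy nodes is at least $(\rho/2)2^b>(4/\gamma)^k$. Assign to each heavy node the average of the points $w_\sigma$ over its leaves in $\Omega_{j-1}$. Any two of these averages are at distance at least $2\gamma$, as witnessed by the functional at the last common ancestor of the two nodes.

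Suppose that all the averages were within $\gamma/2$ of $H$. Their nearest points in $H$ would then be $\gamma$-separated and have norm at most $3/2$. Comparing volumes in $H$ shows that there are at most $(1+3/\gamma)^k\le(4/\gamma)^k$ such points, a contradiction. So some average $\bar w$ is farther than $\gamma/2$ from $H$. By the Hahn–Banach theorem, some $y_j\in B^*$ vanishes on $H$ and satisfies $\langle y_j,\bar w\rangle>\gamma/2$.

At least a fraction $\gamma/4$ of the leaves averaged in $\bar w$ have $\langle y_j,w_\sigma\rangle\ge\gamma/4$. Let $\Omega_j$ consist of these leaves, move to their heavy node, and set $A_j(w)=-\langle y_j,w\rangle$. The relative size of $\Omega_j$ is at least $(\rho/2)(\gamma/4)=(\gamma/8)^j$, as required.

The sets $\Omega_j$ are nested and nonempty. Lemma 10 applies with $w^\star=w_\sigma$ for any $\sigma\in\Omega_k$, and gives error at least $\gamma/16$. ∎

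**Proof of the lower bounds in Theorem 9.** At each internal vertex choose two children $v_+$ and $v_-$, and consider the functional $w\mapsto(w(v_+)-w(v_-))/2$. Following the chosen children from the root gives a binary tree of functionals of depth $D$. The path indicators $1/2$-shatter it with witness zero. Thus $\mathrm{sfat}_{1/2}(W_D)\ge D$, and Theorem 4 gives the randomized lower bound.

For the deterministic bound take $k=D$, $\mu=1$ and $L=2$, so that $\tau=1/(6D)$. Let $v_0$ be the root. Cover $[-4,4]$ by $48D+1$ half-open intervals of length $\tau$. At stage $j$ of the simulated run, the vertex $v_{j-1}$ has more than $(48D+1)^j$ children. By the pigeonhole principle, two distinct children $v_j'$ and $v_j$ satisfy
$$
|w_i(v_j')-w_i(v_j)|<\tau\qquad\text{for all }i\le j\text{ with }\|w_i\|\le4 .
$$
Set $A_j(w)=w(v_j')-w(v_j)$. Then $A_j(p_{v_D})=-1$ for every $j$, and Lemma 10 gives $V^{\rm det}_{D-1}(W_D)\ge1/8$. ∎
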